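# A Randomized Linearized Alternating Direction Method with Penalization: KKT Points with a Global Error Bound for Supercoercive Separable Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for the nonconvex Alternating Direction Method (ADM) show that limit points are stationary, but a stationary point can be far from optimal. Wang, Liu, Song and Su (2016) gave such a theorem for their linearized ADM with penalization (LADMP). We strengthen its conclusion for a randomized variant, applied to feasible problems with $m$ linear constraints and $n$ lower semicontinuous, supercoercive blocks. No Kurdyka-Łojasiewicz property is used.

If the multipliers are bounded, every limit point is feasible, and it is a KKT point when the subdifferentials are closed. Outside an event of prescribed small probability, its value is also within $9Q\varrho+2\varepsilon$ of the global minimum. Here $\varepsilon$ is a chosen tolerance, $Q$ is the drift of the multipliers, and $\varrho$ depends only on the $m$ widest nonconvex blocks. A condition on the data can replace the assumption on the multipliers. For instance, smooth blocks that span the constraint space with modulus $\kappa$ give the error $O(\varrho^2/\kappa+\varepsilon)$. In the worst case, no method making subexponentially many proximal calls improves the order $\varrho^2/\kappa$.

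## 1 Introduction

Sparse coding, resource allocation and many other tasks lead to nonconvex and nonsmooth (NCNS) programs of the form

$$\min_{x}\ \Psi(x)=\sum_{i=1}^n f_i(x_i),\quad\text{s.t.}\quad r(x):=\sum_{i=1}^nA_ix_i-c=0, \tag{1}$$

with $x_i\in\mathbb R^{N_i}$ and $c\in\mathbb R^m$. We impose two standing conditions.

1. Each $f_i$ is proper, lower semicontinuous and supercoercive, that is, $f_i(y)/\|y\|\to\infty$ as $\|y\|\to\infty$. The last property is automatic if the domain is bounded.
2. The optimal value $\Psi^*$ of (1) is finite.

On convex problems, two-block ADM reaches the optimal value under mild conditions (Boyd et al. 2011). Its nonconvex theory concerns stationarity. Li and Pong (2015), Hong, Luo and Razaviyayn (2016) and Wang, Yin and Zeng (2019) rely on a smooth block. Wang et al. (2016) avoid this by penalizing an auxiliary variable. Their main result, Theorem 4, asserts that the limit points of LADMP are KKT points when $\Psi$ is a coercive Kurdyka-Łojasiewicz (KL) function and the primal and dual iterates are bounded.

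Later work added complexity bounds (Jiang et al. 2019; Sun and Sun 2023; Yuan 2025) and asymptotic stationarity without bounded multipliers (De Marchi et al. 2023). Recent results give convergence with a fixed penalty (Lin et al. 2026) and second-order conditions (Li, Zhu and Li 2026). These theorems do not compare the limit with a global minimizer. The distinction matters: for $\min\|x\|_0$ subject to $Ax=c$, every feasible point is a KKT point.

Global estimates for (1) come from the Shapley–Folkman theorem (Starr 1969; Aubin and Ekeland 1976). They are attained by solving a convex relaxation and extracting a primal point (Udell and Boyd 2016; Vujanic et al. 2016; Dubois-Taine and d'Aspremont 2024; Dubois-Taine et al. 2026). The extracted point need not be stationary, and for nonconvex domains its feasibility requires further assumptions. With one smooth convex block, Bonnans et al. (2023) bound the relaxation gap by a quantity proportional to $\min\{m,n\}$, while the guarantee of their stochastic Frank–Wolfe method is proportional to $n$. Dey and Xu (2026) study vanishing duality gaps for smooth problems.

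In this paper we obtain exact feasibility, stationarity and a global bound at the same point, from a linearized ADM. The method uses proximal maps of the $f_i$ and neither averages nor rounds its iterates. We prove three results.

* **Bounded multipliers (Theorem 6).** Limit points are feasible, and they are KKT points if the subdifferentials are closed. Outside an event of prescribed probability, their error is at most $9Q\varrho+2\varepsilon$. If the nonconvex blocks have domains of diameter at most $D$ and $\|A_i\|\le1$, one can take $\varrho=\sqrt m\,D$, whatever $n$ is.
* **No assumption on the iterates (Theorem 8, Corollary 9).** If small residuals can be repaired at nearly linear cost, the multipliers are bounded outside the same event. For spanning smooth blocks the error is $O(\varrho^2/\kappa+\varepsilon)$. This is $O(m/n+\varepsilon)$ when $\varrho^2=O(m)$ and $\kappa$ is proportional to $n$.
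* **Optimality (Theorem 10).** Beating $\varrho^2/\kappa$ by more than a constant factor takes exponentially many proximal calls in the block dimension. For binary blocks it is NP-hard.

To our knowledge, this is the first such global bound for the KKT points computed by a nonconvex ADM. It has two costs. Supercoercivity is stronger than coercivity, and the algorithm is modified by a random linear term and an initial phase with a small penalty. Section 4.2 shows that penalization alone does not give the bound.

## 2 Preliminaries

### 2.1 Linearized ADM with Penalization

Following Wang et al. (2016), introduce an auxiliary variable and penalize it:

$$\min_{x,z}\ \Psi(x)+\langle\lambda,z\rangle+\frac\mu2\|z\|^2,\quad\text{s.t.}\quad r(x)-z=0. \tag{2}$$

Apply linearized ADM to (2) with multiplier $p$ and parameter $\beta$. The updates of $z$ and $p$ enforce $p=\lambda+\mu z$, and the updates of $x$ involve $z$ and $p$ only through $p+\beta(r(x)-z)$. We take $\beta=\mu$. This vector then equals $\lambda+\mu r(x)$, so $z$ need not be stored.

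The original LADMP has $\lambda=0$, splits $z$ into two parts, adds a proximal term in $z$, and uses a larger $\beta$.

### 2.2 Notations and Assumptions

1. Norms are Euclidean, $N=\sum_iN_i$, and $x^\circ$ is a global minimizer of (1). We rescale the blocks so that $\|A_i\|\le1$. Then $A=[A_1,\dots,A_n]$ has norm at most $\sqrt n$.

2. The regular and limiting subdifferentials are $\hat\partial$ and $\partial$. A feasible $x$ is a *KKT point* if some $p$ satisfies $-A_i^\top p\in\partial f_i(x_i)$ for all $i$. For KKT conclusions only, we need closedness:

   **(C)** If $y^k\to y\in\operatorname{dom}f_i$, $v^k\in\hat\partial f_i(y^k)$ and $v^k\to v$, then $v\in\partial f_i(y)$.

   This holds if $f_i$ is continuous on its domain. For a scalar block it also holds after adding $\|\cdot\|_0$ to such a function. The passage to the limit in Wang et al. (2016) uses it implicitly.

3. Fix $x^{\rm in}\in\operatorname{dom}\Psi$ and a positive $V\ge\max\{\Psi(x^{\rm in}),\Psi^*\}-\inf\Psi$. Fix a tolerance $\varepsilon\in(0,V]$ and a failure probability $\theta\in(0,1)$.

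4. Given $\varrho>0$, the *width* $D_i$ is zero if $f_i$ is convex. Otherwise
$$D_i=\sup_{\|v\|\le3V/\varrho}\operatorname{diam}\big\{y:\ f_i(y)+\langle v,y\rangle\le\min(f_i+\langle v,\cdot\rangle)+\varepsilon\big\}.$$
We fix $\varrho$ so that **$\varrho^2$ is at least the sum of the $\min\{m,n\}$ largest $D_i^2$**. By supercoercivity, every large $\varrho$ qualifies. Clearly $D_i\le\operatorname{diam}\operatorname{dom}f_i$. If $f_i$ is an $\alpha$-strongly convex function plus a function with values in $[0,b]$, then $D_i^2\le8(b+\varepsilon)/\alpha$.

5. Put $\Lambda=2V/\varrho$. The set
$$\Omega=\big\{x:\ \Psi(x)\le\inf\Psi+16V+\Lambda\|r(x)\|+(V/\varrho)\|x-x^{\rm in}\|\big\}$$
is compact and contains $x^{\rm in}$ and $x^\circ$. Fix $H\ge\max\{\varrho,\operatorname{diam}\Omega\}$. This constant enters the parameters and the running time, but does not appear in the error bounds.

6. For a linear perturbation $\zeta\in\mathbb R^N$, the Lagrangian, the dual function and their gap are
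$$L_\zeta(x,p)=\Psi(x)+\langle\zeta,x-x^{\rm in}\rangle+\langle p,r(x)\rangle,$$
$$d_\zeta(p)=\min_xL_\zeta(x,p),\qquad G_\zeta(x,p)=L_\zeta(x,p)-d_\zeta(p)\ge0 .$$

Suppose $\|\zeta\|\le\varepsilon/H$ and $\|p\|\le\Lambda$. Then $\|\zeta\|\le V/\varrho$, and $d_\zeta(p)\le L_\zeta(x^\circ,p)\le\inf\Psi+2V$. The definition of $\Omega$ therefore gives

$$L_\zeta(x,p)\le\inf\Psi+16V\ \text{ or }\ G_\zeta(x,p)\le14V\quad\Longrightarrow\quad x\in\Omega. \tag{3}$$

In particular, a minimizer $y$ of $L_0(\cdot,p)$ lies in $\Omega$. Since $G_0(x,p)=L_\zeta(x,p)-L_\zeta(y,p)-\langle\zeta,x-y\rangle$, we obtain

$$G_0(x,p)\le G_\zeta(x,p)+\varepsilon\qquad(x\in\Omega). \tag{4}$$

## 3 Randomized LADMP for NCNS Problems

### 3.1 The Proposed Algorithm

The routine $\mathrm{Inner}(x;\lambda,\mu,\zeta,\tau)$ repeats the following *sweep* over $i=1,\dots,n$:

$$\begin{aligned}
\pi_i&=\lambda+\mu\,r(x_1^+,\dots,x_{i-1}^+,x_i,\dots,x_n),\\
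x_i^+&\in\arg\min_y\ f_i(y)+\langle\zeta_i+A_i^\top\pi_i,y\rangle+\mu\|y-x_i\|^2 .
\end{aligned}\tag{5}$$

Any minimizer may be chosen. The routine returns $x^+$ and $p=\lambda+\mu r(x^+)$ after the first sweep with

$$(n+2)\mu\|x^+-x\|\le\tau. \tag{6}$$

We use the parameters

$$\sigma=\frac{\varepsilon}{\sqrt N H},\qquad \mu_0=\frac{\varepsilon\varrho^3}{400N^2H^5}\Big(\frac{\theta\varepsilon}{V}\Big)^{1/3},\qquad\tau_0=\frac{\mu_0\varrho^2}{H}. \tag{7}$$

Note that $\mu_0\varrho^2\le\mu_0H^2\le\varepsilon/(400N^2)$.

**Algorithm 1** Solving problem (1) by randomized LADMP

> Draw $\xi$ uniformly from $[-\sigma,\sigma]^N$. Set $u^0=x^{\rm in}$ and $\lambda^0=0$.
>
> **Phase I.** For $j=1,2,\dots$, compute $(u^j,\lambda^j)=\mathrm{Inner}(u^{j-1};\lambda^{j-1},\mu_0,\xi,\tau_0)$. Stop at the first index $J$ with $\|r(u^J)\|\le4\varrho$ or $J\ge1+V/(\mu_0\varrho^2)$. Set $\hat\lambda=\lambda^J$ and $x^{-1}=u^J$.
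>
> **Phase II.** For $k=0,1,\dots$, set $\mu_k=2^k\mu_0$ and $\tau_k=2^{-k}\tau_0$. Set $\zeta^k=\xi$ if $\mu_k\varrho^2<\varepsilon$, and $\zeta^k=0$ otherwise. Compute $(x^k,p^k)=\mathrm{Inner}(x^{k-1};\hat\lambda,\mu_k,\zeta^k,\tau_k)$.

The only random input is $\xi$, and $\|\xi\|\le\varepsilon/H$. Its role is to break ties between blocks. A random linear functional serves a similar purpose in Udell and Boyd (2016).

### 3.2 Convergence Analysis

The analysis has two parts. We first show that Phase I reaches its residual test at a point that almost minimizes the Lagrangian globally. We then bound the loss incurred as the penalty tends to infinity.

**Accessibility of the Stopping Criteria.** We begin with the usual estimates for proximal alternating linearized steps (Bolte, Sabach and Teboulle 2014).

**Lemma 1** *Each sweep (5) decreases $L_\zeta(\cdot,\lambda)+\frac\mu2\|r(\cdot)\|^2$ by at least $\frac\mu2\|x^+-x\|^2$, so the routine terminates. Let $(x,p)$ be its output, and put $\ell_i(y)=f_i(y)+\langle\zeta_i+A_i^\top p,y\rangle$. There is $e$ with $\|e\|\le\tau$ such that, for all $i$ and $y$,*

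$$\ell_i(x_i)\le\ell_i(y)+\langle e_i,y-x_i\rangle+\mu\|y-x_i\|^2. \tag{8}$$

*If $f_i$ is convex, the last term may be omitted.*

**Proof** Let $\Delta_i$ be the step of block $i$. This step changes the augmented Lagrangian by

$$f_i(x_i^+)-f_i(x_i)+\langle\zeta_i+A_i^\top\pi_i,\Delta_i\rangle+\tfrac\mu2\|A_i\Delta_i\|^2\le-\mu\|\Delta_i\|^2+\tfrac\mu2\|\Delta_i\|^2 .$$

The augmented Lagrangian is at least $d_\zeta(\lambda)>-\infty$, so (6) is reached.

In the last sweep, expand the square in (5) around $x_i^+$. This gives (8) with $e_i=A_i^\top(\pi_i-p)+2\mu\Delta_i$. Since $\|\pi_i-p\|\le\mu\sqrt n\|\Delta\|$, we have $\|e\|\le(n+2)\mu\|\Delta\|\le\tau$. Finally, (8) implies $-e_i\in\hat\partial\ell_i(x_i)$. For convex $f_i$, the subgradient inequality gives the last claim. ∎

Inequality (8) is global, with an error of $\mu$ times a squared distance in each block. We will show that the random perturbation makes these squared distances sum to $O(\varrho^2)$. The tool is a continuous form of the isolation lemma (Mulmuley, Vazirani and Vazirani 1987; Beier and Vöcking 2006).

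**Lemma 2** *Let $Y\subset\mathbb R^d$ be compact with diameter at most $H$, let $\varphi$ be proper and lower semicontinuous on $Y$, and let $\xi$ be uniform on $[-\sigma,\sigma]^d$. For $\delta>0$, let $W$ be the set of points of $Y$ at which $\varphi+\langle\xi,\cdot\rangle$ is within $\delta$ of its minimum. Then*
$$\mathbb E(\operatorname{diam}W)^2\le20\,d\,\delta H/\sigma .$$

**Proof** The diameter and the coordinate widths of $W$ are upper semicontinuous in $\xi$, hence measurable. Fix a coordinate $j$ and all $\xi_l$ with $l\ne j$. Write $t=-\xi_j$ and

$$h(t)=\max_{y\in Y}\Big\{ty_j-\varphi(y)-\sum_{l\neq j}\xi_ly_l\Big\}.$$

This function is finite and convex, and its slopes lie in an interval of length $H$. If $y\in W$ at parameter $t$, then $h(t')\ge h(t)-\delta+(t'-t)y_j$ for all $t'$. Adding the subgradient inequality at $t'$ gives

$$y_j\le s'+\frac{\delta}{t'-t}\qquad\text{for }t'>t,\ s'\in\partial h(t'). \tag{9}$$

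The graph of $\partial h$ is a continuous monotone curve. Start at a point $(t_0,s_0)$ on it with $t_0=-\sigma$. Choose successive points $(t_k,s_k)$ further along it such that

$$(t_k-t_{k-1})a_k=\delta,\qquad a_k:=s_k-s_{k-1}.$$

This is possible unless $s_{k-1}$ is the largest slope of $h$. In that case set $t_k=\infty$ and $a_k=0$, and stop. Letting $t'\to\infty$ in (9) then shows that $y_j\le s_{k-1}$ for every $t$. We have $\sum_ka_k\le H$ and $t_k-t_{k-1}\ge\delta/H$, so the intervals cover $[-\sigma,\sigma]$.

Where $h$ is differentiable, let $w_+(t)=(\max_Wy_j-h'(t))_+$. This vanishes on an interval with $t_k=\infty$. On a bounded interval $(t_{k-1},t_k)$ we have $h'(t)\ge s_{k-1}$. Applying (9) at $t_k$ and at $t_{k+1}$ yields

$$w_+(t)\le a_k+\min\Big\{\frac\delta{t_k-t},\,2a_{k+1}\Big\}.$$

Since $\int_0^\infty\min\{\delta/z,b\}^2dz=2\delta b$, the integral of $w_+^2$ over this interval is at most $2\delta a_k+8\delta a_{k+1}$. Hence $\int_{-\sigma}^\sigma w_+^2\le10\delta H$.

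By reflection, the same bound holds for $w_-(t)=(h'(t)-\min_Wy_j)_+$. The squared width of $W$ in coordinate $j$ is at most $2w_+^2+2w_-^2$, so its mean is at most $20\delta H/\sigma$. Summing over $j$ proves the lemma. ∎

The multipliers depend on $\xi$, so we need an estimate that holds for all of them at once. From now on $\delta=2\mu_0H^2$. Let $W_i(p,\eta)$ be the set on which $f_i+\langle\xi_i+A_i^\top p,\cdot\rangle$ is within $\eta$ of its minimum.

**Lemma 3** *There is an event $\mathcal E$, determined by $\xi$ and of probability at least $1-\theta$, on which*

$$\sum_{i:\ f_i\text{ nonconvex}}\big(\operatorname{diam}W_i(p,\delta)\big)^2\le5\varrho^2\qquad\text{for all }\|p\|\le\Lambda. \tag{10}$$

**Proof** Fix $p$ with $\|p\|\le\Lambda$. We have $2\delta\le\varepsilon$ and $\|\xi_i+A_i^\top p\|\le3V/\varrho$. Thus $\operatorname{diam}W_i(p,2\delta)\le D_i$ for each nonconvex block.

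Complete a point of $W_i(p,2\delta)$ by exact minimizers in the other blocks. By (3), the result lies in $\Omega$. Hence, for every $\xi$, the set $W_i(p,2\delta)$ lies in the projection $\Omega_i$ of $\Omega$, and Lemma 2 applies with $Y=\Omega_i$.

The $m$ widest nonconvex blocks contribute at most $\varrho^2$. Each remaining nonconvex block has $D_i^2\le\varrho^2/m$. For these blocks the variables $T_i=m\varrho^{-2}(\operatorname{diam}W_i(p,2\delta))^2$ are independent and lie in $[0,1]$. By Lemma 2,

$$\sum_i\mathbb ET_i\le M:=\frac{80\,mN^{3/2}\mu_0H^4}{\varepsilon\varrho^2}.$$

The Chernoff bound gives $\mathbb P(\sum_iT_i\ge4m)\le(\mathrm eM/4m)^{4m}$.

The ball $\|p\|\le\Lambda$ contains a $(\delta/H)$-net with at most $(1+2\Lambda H/\delta)^m\le(3V/(\mu_0\varrho H))^m$ points. Let $\mathcal E$ be the event that $\sum_iT_i<4m$ at every point of the net. By (7) and $20\mathrm e<55$, its complement has probability at most

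$$\Big(\frac{3\cdot55^4\,VN^6\mu_0^3H^{15}}{\varepsilon^4\varrho^9}\Big)^m=\Big(\frac{3\cdot55^4}{400^3}\,\theta\Big)^m\le\theta .$$

Finally, let $p'$ be a point of the net within $\delta/H$ of $p$. The function $\langle p'-p,A_i\,\cdot\rangle$ varies by at most $\delta$ on $\Omega_i$. Therefore $W_i(p,\delta)\subset W_i(p',2\delta)$, and (10) follows. ∎

**Theorem 4** *On $\mathcal E$, Phase I uses at most $15(n+2)^2VH^2/(\mu_0\varrho^4)$ sweeps and ends with*

$$\|r(u^J)\|\le4\varrho,\qquad\|\hat\lambda\|\le\Lambda,\qquad G_\xi(u^J,\hat\lambda)\le6\mu_0\varrho^2 .$$

**Proof** We show by induction that, for $1\le j\le J$,

$$\|\lambda^j\|\le\Lambda,\qquad G_\xi(u^j,\lambda^j)\le6\mu_0\varrho^2. \tag{11}$$

Assume (11) for all indices $1\le l<j$. At these indices $\|r(u^l)\|>4\varrho$, so

$$\begin{aligned}
d_\xi(\lambda^l)&\ge L_\xi(u^l,\lambda^{l-1})+\mu_0\|r(u^l)\|^2-6\mu_0\varrho^2\\
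&\ge d_\xi(\lambda^{l-1})+\tfrac{\mu_0}2\|r(u^l)\|^2 .
\end{aligned}\tag{12}$$

A minimizer of $L_\xi(\cdot,0)$ lies in $\Omega$. Comparing it with $x^\circ$ gives $d_\xi(\lambda)-d_\xi(0)\le V+\varepsilon\le2V$ for every $\lambda$. Consequently,

$$\sum_{1\le l<j}\mu_0\|r(u^l)\|^2\le4V,\qquad\|\lambda^{j-1}\|\le\sum_{1\le l<j}\mu_0\|r(u^l)\|\le\frac V\varrho. \tag{13}$$

On $\Omega$ we have $\|r(x)\|=\|A(x-x^\circ)\|\le\sqrt nH$. Hence the initial augmented Lagrangian is at most $\inf\Psi+2V$. Sweeps do not increase it, and the $l$th multiplier update raises it by $\mu_0\|r(u^l)\|^2$. Thus $L_\xi(u^j,\lambda^{j-1})\le\inf\Psi+6V$, and $u^j\in\Omega$ by (3). It follows that $\|\lambda^j\|\le V/\varrho+\mu_0\sqrt nH\le\Lambda$.

Let $y$ minimize $L_\xi(\cdot,\lambda^j)$. Then $y\in\Omega$, and (8) gives

$$\ell_i(u_i^j)-\ell_i(y_i)\le\tau_0H+\mu_0H^2\le\delta .$$

So both $u^j_i$ and $y_i$ belong to $W_i(\lambda^j,\delta)$. Now sum (8) over $i$, omit the squares for convex blocks, and apply (10):

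$$G_\xi(u^j,\lambda^j)\le\tau_0H+5\mu_0\varrho^2=6\mu_0\varrho^2 .$$

This proves (11).

By (13), $J\le1+V/(4\mu_0\varrho^2)$, so it is the residual test that ends Phase I. By (12), the augmented Lagrangian after the last sweep is at least $d_\xi(0)\ge\inf\Psi-V$. The sweeps therefore decrease it by at most $7V$ in total. A sweep that fails (6) decreases it by at least $\mu_0\varrho^4/(2(n+2)^2H^2)$, and exactly $J$ sweeps pass (6). The count follows. ∎

**Main Convergence Theorem.** In Phase II the error term of (8) becomes large, and a different estimate is needed. Write $r^k=r(x^k)$ and $Q_k=\max_{0\le l<k}\|p^l-\hat\lambda\|$, with $Q_0=0$. The next lemma assumes nothing about the multipliers.

**Lemma 5** *On $\mathcal E$, for every $k\ge0$,*
$$\|r^k\|\le6\varrho,\qquad G_0(x^k,\hat\lambda)\le9\varrho Q_k+2\varepsilon .$$

**Proof** Let $E_k(x)=G_{\zeta^k}(x,\hat\lambda)+\frac{\mu_k}2\|r(x)\|^2$ and $B_k=E_k(x^{k-1})$. Lemma 1 gives $E_k(x^k)\le B_k$, and Theorem 4 gives $B_0\le14\mu_0\varrho^2\le\varepsilon$.

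Let $k_1\ge1$ be the first index with $\mu_k\varrho^2\ge\varepsilon$. For $k\ge1$ with $k\ne k_1$,

$$B_k\le B_{k-1}+\tfrac12\mu_{k-1}\|r^{k-1}\|^2\le2B_{k-1}, \tag{14}$$

where the second inequality uses $G\ge0$. For $k<k_1$ we deduce $B_k\le14\mu_k\varrho^2\le14V$, and hence $x^k\in\Omega$ by (3). By (4), the two upper bounds in (14) hold at $k=k_1$ after adding $\varepsilon\le\mu_{k_1}\varrho^2$. Thus $B_k\le15\mu_k\varrho^2$ for all $k$, which gives $\|r^k\|^2\le30\varrho^2$.

For $l<k$ we also have $\mu_l\|r^l\|=\|p^l-\hat\lambda\|\le Q_k$. If $Q_k>0$, put $t_l=6\varrho\mu_l/Q_k$. The two bounds on $r^l$ give

$$\mu_l\|r^l\|^2\le6\varrho Q_k\min\{t_l,1/t_l\}.$$

Extend the doubling sequence $t_l$ to all integers $l$, and let $t$ be its term in $(\frac12,1]$. Then $\sum_l\min\{t_l,1/t_l\}=2t+1/t\le3$. Hence $\frac12\sum_{l<k}\mu_l\|r^l\|^2\le9\varrho Q_k$, which is also true when $Q_k=0$.

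Now sum the first inequality in (14). For $k\ge k_1$ this gives $G_0(x^k,\hat\lambda)\le B_k\le9\varrho Q_k+2\varepsilon$. For $k<k_1$ it gives $B_k\le9\varrho Q_k+\varepsilon$, and (4) completes the proof. ∎

**Theorem 6** *Let the two standing conditions hold. Consider any run of Algorithm 1 in which $\{p^k\}$ is bounded, and put $Q=\sup_k\|p^k-\hat\lambda\|$.*

1. *The sequence $\{x^k\}$ is bounded. Every limit point $x^*$ is feasible, and under (C) it is a KKT point of (1).*
2. *On the event $\mathcal E$, which has probability at least $1-\theta$, every limit point satisfies*
$$\Psi(x^*)\le\Psi^*+9Q\varrho+2\varepsilon. \tag{15}$$

**Proof** We have $\|r^k\|\le Q/\mu_k\to0$. For $k\ge k_1$, let $F_k=L_0(x^k,\hat\lambda)+\frac{\mu_k}2\|r^k\|^2$. Lemma 1 gives $F_{k+1}\le F_k+Q^2/(2\mu_k)$. Since $\sum_k1/\mu_k<\infty$, the values $\Psi(x^k)$ are bounded above. Thus $\{x^k\}$ is bounded, and its limit points are feasible and lie in $\operatorname{dom}\Psi$.

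Take a subsequence along which $x^k\to x^*$ and $p^k\to p^*$. For $k\ge k_1$, inequality (8) gives $-A_i^\top p^k-e_i^k\in\hat\partial f_i(x_i^k)$, with $\|e^k\|\le\tau_k\to0$. Condition (C) yields $-A_i^\top p^*\in\partial f_i(x_i^*)$.

On $\mathcal E$, Lemma 5 and the inequality $d_0(\hat\lambda)\le\Psi^*$ give

$$\Psi(x^k)=d_0(\hat\lambda)+G_0(x^k,\hat\lambda)-\langle\hat\lambda,r^k\rangle\le\Psi^*+9Q\varrho+2\varepsilon+\frac{\Lambda Q}{\mu_k}. \tag{16}$$

Lower semicontinuity proves (15). ∎

**Remark 7** *If all multipliers have norm at most $P$, as under the boundedness assumption of Wang et al. (2016), then $Q\le2P$. The resulting order $P\varrho$ is that of the classical Shapley–Folkman estimates. However, (15) involves only the drift of the multipliers, which can be far smaller than their size. The next section exploits this.*

### 3.3 Extension to Runs with No Assumption on the Multipliers

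Call $x\in\operatorname{dom}\Psi$ *$(q,K)$-repairable* if there is $a\in\mathbb R^m$ with the following property. For every $w$ with $\|w\|\le18\varrho$, some $x'$ satisfies

$$r(x')=r(x)+w,\qquad\|x'-x\|\le K\|w\|,\qquad\Psi(x')\le\Psi(x)+\langle a,w\rangle+q\|w\| .$$

The vector $a$ may depend on $x$ and may be large. Only the deviation $q$ from linearity enters the error bound. We need the property only on the set

$$Z(\Gamma)=\big\{x:\ \|r(x)\|\le6\varrho,\ \ G_0(x,\lambda)\le\Gamma\text{ for some }\|\lambda\|\le\Lambda\big\}.$$

The domains may be nonconvex, and constraint qualifications may fail outside this set.

**Theorem 8** *Let the standing conditions hold, let $q,K\ge0$, and put $\Gamma=36q\varrho+47\varepsilon$. Suppose that every point of $Z(\Gamma)$ is $(q,K)$-repairable, and choose $H\ge K\varrho$. Then, with probability at least $1-\theta$, the sequence $\{(x^k,p^k)\}$ is bounded, and every limit point $x^*$ of $\{x^k\}$ is feasible and satisfies*
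$$\Psi(x^*)\le\Psi^*+\Gamma .$$
*Under (C), it is also a KKT point.*

**Proof** We work on $\mathcal E$. Put $\bar q=4q+5\varepsilon/\varrho$, so that $\Gamma=9\varrho\bar q+2\varepsilon$. We prove by induction that $Q_k\le\bar q$, starting from $Q_0=0$.

If $Q_k\le\bar q$, Lemma 5 gives $x^k\in Z(\Gamma)$. Take $a$ and $x'$ from the definition of repairability at $x^k$. Sum (8) over $i$ with $y=x_i'$, and use $\|\zeta^k+e^k\|\le2\varepsilon/H$:

$$0\le\langle a+p^k,w\rangle+\Big(q+\frac{2K\varepsilon}H\Big)\|w\|+\mu_kK^2\|w\|^2 .$$

Letting $w\to0$ in the direction $-(a+p^k)$ gives $\|a+p^k\|\le q+2\varepsilon/\varrho$.

On the other hand,

$$\Gamma\ge L_0(x^k,\hat\lambda)-L_0(x',\hat\lambda)\ge-\langle a+\hat\lambda,w\rangle-q\|w\| .$$

Maximizing over $\|w\|=18\varrho$ gives $\|a+\hat\lambda\|\le q+\Gamma/(18\varrho)$. Together,

$$\|p^k-\hat\lambda\|\le2q+\frac{19\varepsilon}{9\varrho}+\frac{\bar q}2\le\bar q .$$

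Hence $Q\le\bar q$, and Theorem 6 applies. ∎

**Corollary 9** *Under the standing conditions, the conclusions of Theorem 8 hold in each of the following cases, provided $H\ge K\varrho$.*

1. *(Smooth blocks.) For $i$ in some set $S$, the function $f_i$ has an $L_i$-Lipschitz gradient on $\mathbb R^{N_i}$, with $L_i>0$, and $\sum_{i\in S}A_iA_i^\top/L_i\succeq\kappa I$ with $\kappa>0$. Here $K=(\kappa\min_iL_i)^{-1/2}$ and*
$$\Gamma=324\varrho^2/\kappa+47\varepsilon .$$
2. *(Slater condition.) Each $f_i$ is $L_i$-Lipschitz on a compact convex domain, and $r(\operatorname{dom}\Psi)$ contains the closed ball of radius $s\ge36\varrho$ about the origin. Put $B=\sum_iL_i\operatorname{diam}\operatorname{dom}f_i$. Here $K=2\operatorname{diam}(\operatorname{dom}\Psi)/s$ and*
$$\Gamma=72B\varrho/s+47\varepsilon .$$

**Proof** In the first case, put $R=\sum_{i\in S}A_iA_i^\top/L_i$. Set $x_i'=x_i+A_i^\top R^{-1}w/L_i$ for $i\in S$, and leave the other blocks fixed. Then $r(x')=r(x)+w$ and $\|x'-x\|\le K\|w\|$. By the descent lemma, $\Psi(x')-\Psi(x)$ is at most a linear function of $w$ plus

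$$\tfrac12w^\top R^{-1}w\le(9\varrho/\kappa)\|w\| .$$

So we may take $q=9\varrho/\kappa$.

In the second case, let $\|r(x)\|\le6\varrho$ and $0<\|w\|\le18\varrho$. Choose $y\in\operatorname{dom}\Psi$ with $r(y)=r(x)+sw/(2\|w\|)$. The point $x'=x+(2\|w\|/s)(y-x)$ works with $a=0$ and $q=2B/s$. ∎

The first case includes the familiar setting of one smooth block with a surjective matrix, and the smooth blocks need not be convex. If the widths are bounded and $\kappa$ grows linearly in $n$, the absolute error is $O(m/n+\varepsilon)$, although $\Psi$ is a sum of $n$ terms.

### 3.4 Discussion of Implementation Details

**Stopping Criterion.** Rule (6) tests every block. The criterion used in Theorem 4 of Wang et al. (2016) tests only the gradient in the auxiliary variable, and this is not sufficient.

In their notation, take $f(x)=\frac12\|x\|^2$ on $\mathbb R^2$, $g(y)=\frac12y^2$ and the constraint $x_1+y=0$. Start from $x=(0,1)$ with all other variables zero. The tested gradient is always zero, so each stage makes at most one step. That step multiplies $x_2$ by $\eta_k^1/(1+\eta_k^1)$. Their parameter conditions force $\eta_k^1>\mu_k$, and $\mu_k$ grows geometrically. Hence $x_2$ tends to a positive number, and the limit is not a KKT point.

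**Computational Cost.** A sweep requires one proximal step and one product with each of $A_i$ and $A_i^\top$ per block. The working memory is $O(N+m)$. On $\mathcal E$, Theorem 4 and (7) bound the number of sweeps in Phase I by

$$6000\,(n+2)^2N^2(H/\varrho)^7(V/\varepsilon)^{4/3}\theta^{-1/3}.$$

This is a polynomial of high degree, and we make no claim of practical speed.

Stage $k$ of Phase II takes at most $1+2(n+2)^2\mu_kB_k/\tau_k^2$ sweeps, where $B_k\le9Q\varrho+2\varepsilon$. For $k\ge k_1$, both KKT residuals and the last term of (16) are $O(2^{-k})$. With bounded multipliers, accuracy $\omega$ in these three quantities therefore costs $O(\omega^{-3})$ sweeps as $\omega\to0$. This is the order obtained by Yuan (2025) for stationarity alone.

## 4 Examples and Lower Bounds

### 4.1 Image Denoising and Signal Representation

The two models of Wang et al. (2016) become supercoercive once a box or a ridge term is added. We treat each coefficient as a block and assume that the columns of $A$ have norm at most one. Condition (C) holds in both cases.

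For denoising, consider
$$\min\ \|x\|_0+\tfrac\gamma2\|y\|^2,\quad\text{s.t.}\quad Ax+y=c,\ \ \|x\|_\infty\le b .$$
Corollary 9 applies with $\varrho=2b\sqrt m$ and $\kappa=1/\gamma$. With probability at least $1-\theta$, all limit points are KKT points within $1296\gamma b^2m+47\varepsilon$ of the optimum, for a dictionary of any size.

For representation, consider a feasible problem
$$\min\ \|x\|_0+\tfrac\alpha2\|x\|^2,\quad\text{s.t.}\quad Ax=c,$$
where we may take $\varrho^2=8m(1+\varepsilon)/\alpha$. No block is smooth. However, the proof of Corollary 9 uses only a quadratic upper bound at the current point, and this holds with $L_i=\alpha$ at every nonzero coefficient. Put $\Gamma=2592\,m(1+\varepsilon)/\chi+47\varepsilon$, where $\chi>0$. If the support $S$ of every point of $Z(\Gamma)$ satisfies $A_SA_S^\top\succeq\chi I$, then Theorem 8 bounds the error by $\Gamma$.

These bounds are informative when many coefficients are active. They are not exact recovery results.

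### 4.2 Penalization Alone Is Not Enough

Let $n$ be even. Take $n$ zero-cost blocks $x_i\in\{0,1\}$ with columns $a_i=((-1)^i,n^{-1/2})/\sqrt2$. Add a block $z\in\mathbb R^2$ with cost $\frac12\|z\|^2$, and impose $\sum_ia_ix_i+z=c$, where $c=\sum_ia_i$. Then $\Psi^*=0$, $\|c\|^2=n/2$ and $\langle c,a_i\rangle=\frac12$.

Run Phase II alone from the origin, with $\hat\lambda=0$, $\xi=0$ and any positive sequences $\mu_k\to\infty$, $\tau_k\to0$. While $x=0$, the update $z^+=\mu(z+c)/(1+2\mu)$ keeps $z$ on the segment $[0,c]$. Setting $x_i=1$ would raise the objective in (5) by $\mu\langle z-c,a_i\rangle+\mu\ge\mu/2$. Thus $x$ never moves.

By (8), $\mu_k\|z^k-c\|\le\|c\|+\tau_k$. The run therefore has bounded multipliers and converges to a KKT point of value $n/4$. For Algorithm 1, Corollary 9 with $\varrho^2=2$ and $\kappa=1$ gives a value of at most $648+47\varepsilon$ for every $n$, with probability at least $1-\theta$.

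### 4.3 Optimality of the Error Bound

An *oracle call* returns either a value of one $f_i$ or the set of minimizers of $f_i+\eta\|\cdot-v\|^2$, for any chosen $\eta>0$ and $v$.

**Theorem 10** *Let $\kappa>0$ and $\varrho=\sqrt{5m}$. Consider problems (1) with one block $\|z\|^2/(2\kappa)$ whose matrix is the identity, and whose other blocks have domains of diameter at most $\sqrt5$.*

1. *For all $m,d\ge1$ there is a distribution over such problems, with $m$ nonconvex blocks of dimension $d+1$, with the following property. Any algorithm, possibly randomized, that makes at most $T$ oracle calls and returns a feasible point has error at least $\varrho^2/(40\kappa)$ with probability at least $1-(T+m)\mathrm e^{-d/32}$.*
2. *There is an absolute constant $c_0>0$ such that finding a feasible point with error less than $c_0\varrho^2/\kappa$ is NP-hard. This holds with $\kappa=1$, with $m$ part of the input, and with scalar nonconvex blocks that take two values.*

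**Proof** For the first part we hide a well in each block, in the manner of Nemirovski and Yudin (1983). Let $X=[-\frac12,\frac12]\times\{u\in\mathbb R^d:\|u\|\le1\}$. For a unit vector $w$, define on $X$

$$\bar f(t,u)=\frac{\frac12-|t|}{2\kappa},\qquad f^w(t,u)=\frac{\min\{\frac12-|t|,\ 2-2\langle w,u\rangle\}}{2\kappa}.$$

Both functions are nonnegative, and they agree where $\langle w,u\rangle\le\frac34$. Take $f_i=f^{w_i}$ for independent uniform unit vectors $w_i$, with the constraints $t_i+z_i=0$. The point $t=z=0$, $u_i=w_i$ shows that $\Psi^*=0$.

Consider a proximal call with center $(s,v)$. Let $\bar v$ be the projection of $v$ onto the unit ball, and suppose $\langle w,\bar v\rangle\le\frac14$. Let $\bar t\in\{\pm\frac12\}$ be nearest to $s$. Both functions vanish at $(\bar t,\bar v)$. Any $(t,u)\in X$ with $\langle w,u\rangle>\frac34$ satisfies

$$\|u-v\|^2\ge\|u-\bar v\|^2+\|\bar v-v\|^2>\tfrac14+\|\bar v-v\|^2,\qquad(t-s)^2\ge(\bar t-s)^2-\tfrac14 .$$

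Such a point is strictly farther from the center than $(\bar t,\bar v)$, so it is not a minimizer. The call therefore has the same answer for $f^w$ and $\bar f$. The same is true of a value call at $(s,v)$.

Fix the algorithm's random choices and answer its calls using $\bar f$. The resulting calls and output are independent of the $w_i$. For a fixed $\|\bar v\|\le1$, the spherical cap estimate gives $\mathbb P(\langle w,\bar v\rangle>\frac14)\le\mathrm e^{-d/32}$ (Ball 1997). By a union bound, with the stated probability the true run coincides with this one and its output has $f_i=\bar f$ in every nonconvex block. Its value is then

$$\frac1{2\kappa}\sum_{i=1}^m\Big(\frac12-|t_i|+t_i^2\Big)\ge\frac m{8\kappa}=\frac{\varrho^2}{40\kappa}.$$

For the second part, consider formulas with three distinct variables in each clause and each variable in five clauses. For some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses (Feige 1998).

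Use a zero-cost binary block for each variable. For each of the $m$ clauses, add two zero-cost binary blocks $s_j,s_j'$ and the affine constraint

$$(\text{number of true literals in clause }j)-s_j-s_j'+z_j=1 .$$

The columns have norm at most $\sqrt5$, so the rescaled domains have diameter at most $\sqrt5$. A satisfied clause permits $z_j=0$, and a violated clause forces $z_j\ge1$. Thus $\Psi^*=0$ for a satisfiable formula, while $\Psi^*\ge\gamma m/2=\gamma\varrho^2/10$ in the other case. Take $c_0=\gamma/10$. ∎

These problems satisfy the hypothesis of Theorem 8 with $q=9\varrho/\kappa$, and the oracle lower bound equals $q\varrho/360$. The term $q\varrho$ in Theorem 8 and the term $\varrho^2/\kappa$ in Corollary 9 are therefore worst-case optimal up to absolute constants.

## 5 Conclusion

For feasible supercoercive separable problems, a randomized LADMP has limit points that are exactly feasible and, with high probability, within an explicit distance in value of the global minimum. This requires either bounded multipliers or a repairability condition on the data. With closed subdifferentials, the same points are KKT points. Under repairability, the order of the error is the best that a subexponential number of proximal calls can guarantee. We have not shown convergence of the whole sequence, and we do not know whether the random perturbation is necessary.
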